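# The Sensing Range Needed for Collision Avoidance Under Persistent Actuation Uncertainty Is Polylogarithmic in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the sensing range needed for collision avoidance grows with the number $N$ of agents. Each agent moves in obstacle-free $\mathbb R^n$, $n\ge2$. It consists of an integrator and an uncertain actuation system that is input-to-output stable with linear gains and has a persistent bounded velocity error. The agents measure only relative positions within a range $R$, start at least $R$ apart, and may request at most one range of travel per actuator time constant.

We first show that no range independent of $N$ suffices. Every such controller needs $R=\Omega(\log N/\log\log N)$, even with memory, randomization and delayed local communication. We then show that a polylogarithmic range does suffice. With a common clock and local communication, a deterministic controller with $R=O(\log^{12n+50}N)$ prevents collisions for all time and leaves the commands of isolated agents unchanged. With a common clock and no communication, a randomized controller does so over a horizon $T$, with probability $1-\delta$, at a range polylogarithmic in $N$, $T$ and $1/\delta$. In contrast, symmetric static feedback with a fixed Lipschitz gain needs $R=\Omega(\sqrt N)$. Both designs use a multiscale dither that prevents any admissible disturbance from building up a crowd.

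## I. Introduction

Safety filters modify a velocity command, using the positions of nearby agents, so as to avoid collisions. They are commonly built from barrier functions and quadratic programming (QP) [1], [2], and their robustness is described by input-to-state safety [3]. One reason for using local filters is the hope that the same design will serve a team of any size.

Wu, Liu, Egerstedt and Jiang [4] showed that uncertain actuation complicates this picture. A rapidly changing velocity reference creates a tracking error, which feeds back into the positions. They obtained safety from a Lipschitz QP with a reshaped feasible set (see also [5]), a small-gain analysis and a permanent braking rule. Their tracking error vanishes for a constant reference. Persistent disturbances were treated recently by Wang, Liu and Jiang [6], who proved robust safety of "half-spring" controllers for integrators among obstacles. Their condition (26) requires an activation distance that grows linearly with $N$.

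These results leave a basic question open. When the actuation has both lag and a persistent error, must the safety margin grow with the team, and how fast?

This paper answers the question up to the exponent of a logarithm. In the model of Section II, the least range $R^*(N)$ that permits safety for all time satisfies

$$
\Omega\!\left(\frac{\log N}{\log\log N}\right)\le R^*(N)\le O\!\left(\log^{12n+50}N\right).
$$

The lower bound applies to every local controller. The upper bound is, to our knowledge, the first subpolynomial bound for this problem. It requires a new mechanism, since symmetric static feedback of fixed gain needs a polynomial range. Agents that have a neighbor add a dither containing all time scales to their commands. We prove that this dither keeps the local density polylogarithmic against every admissible disturbance. Collision avoidance then becomes a problem about small clusters.

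Several ingredients have predecessors.

- Limitations of local relative feedback are known for linear networks [7] and for homogeneous nonlinear chains [8].
- Our lower bound adapts the nested indistinguishability argument of gradient clock synchronization [9], [10]. We apply it to agent counts in slabs, because neighbors change and agents can pass one another. The upper bounds of [10] concern scalar offsets on a fixed graph.
- Random motion has been used to disperse swarms [11] and to plan their motion [12]. Our dither is Voss's generator of $1/f$ noise [13].
- The choice of this dither was suggested by the critical balance between bounded drift and the half-Laplacian [14]. The telescoping in its analysis resembles the treatment of rounding errors in load balancing [15].

Section II gives the model, and Section III the limitations. Section IV presents the two controllers. Section V proves the theorems, and Section VI concludes.

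### Notations

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$ with $\hat0=0$, $(a)_+=\max\{a,0\}$, and $\operatorname{sat}(a)=\min\{(a)_+,1\}$. Balls are closed. For a signal $u$ and an interval $I$, $\|u\|_I$ is the supremum of $|u|$ on $I$. The Lipschitz constant $\operatorname{Lip}_I(u)$ may be infinite, and is zero if $I$ is a point. The letter $C$ denotes constants that depend only on $n$ and on the constant $c_0$ of Assumption 1.

## II. Problem Formulation and Preliminaries

Consider $N\ge2$ agents in $\mathbb R^n$, $n\ge2$, with

$$
\dot p_i=v_i=v_i^*+\tilde v_i .
$$

Here $v_i^*$ is the velocity reference chosen by the safety controller, and $\tilde v_i$ is the tracking error. The command for the primary objective is $v_i^c$. Write $p_{ij}=p_i-p_j$. A *collision* occurs when $|p_{ij}|<D$ for some $i\ne j$, where $D>0$ is given.

### A. Assumptions on the Actuation and the Commands

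**Assumption 1 (Tracking with a persistent error).** There are constants $c_0\ge6$ and $\tau,d>0$ such that, for all $0\le s\le t$,

$$
|\tilde v_i(t)|\le c_0e^{-(t-s)/\tau}\|v_i^*\|_{[0,s]}+\tau\operatorname{Lip}_{[s,t]}(v_i^*)+d. \tag{1}
$$

**Assumption 2 (Bounded commands).** The commands satisfy $|v_i^c|\le\bar v^c$ and are $\bar v^{cd}$-Lipschitz in time.

We put $E=d+\bar v^c+\tau\bar v^{cd}$. Errors and commands may depend on the entire past of all agents, including random numbers already drawn. They may not depend on future draws.

**Remark 1.** Suppose that the gains $\gamma^{v^{*d}}_{\tilde v}$ and $\alpha_{z2}$ in [4, Assumption 1] are linear. Restarting that estimate at time $s$ gives (1). The constant $d$ absorbs a bounded initial actuator state, and it also allows a bounded drift such as wind.

### B. Local Controllers and Safety

A *local controller with range $R$* lets each agent choose $v_i^*(t)$, subject to $|v_i^*(t)|\le R/\tau$, as a measurable function of what it knows. An agent knows:

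- the time, the problem constants, its own index, and private random numbers that are independent across agents;
- the history of its own command;
- the history of the indices and relative positions of the agents at distance less than $R$, in commonly oriented frames;
- the messages it has received.

A message has arbitrary content. It can be sent to any agent at distance less than $R$ and arrives after a delay $\tau$. Memory and local computation are unrestricted.

The controller is *transparent* if $v_i^*=v_i^c$ whenever no other agent is at distance less than $R$ from agent $i$.

It is *safe on $[0,T]$ with probability $1-\delta$* if, with at least that probability, no collision occurs on $[0,T]$. This must hold for all initial positions with $|p_{ij}(0)|\ge R$, and for all errors and commands satisfying Assumptions 1 and 2.

Let $R^*(N)$ be the infimum of the ranges $R\ge D$ for which some local controller is safe on $[0,\infty)$ with probability one.

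## III. Limitations of Standard Designs

### A. Braking and Symmetric Static Feedback

Braking cannot handle $d>0$. If two agents keep $v_i^*=0$ forever, a drift of size $d$ brings them together.

Repulsion fails for another reason. In a gently compressed chain, each agent sees an almost symmetric neighborhood and therefore hardly reacts.

**Proposition 1.** Let $R\ge D$ and $v_i^c=0$. Consider a static feedback $v_i^*=k_i(p)$ with the following properties.

1. $k_i(p)=0$ whenever the set $\{p_{ji}:|p_{ji}|<R\}$ is symmetric about the origin.
2. $|k_i(p)-k_i(p')|\le L\max_j|p_j-p'_j|$ for configurations on a common line, in the same order, with gaps at least $D/2$.

If $N\ge 40(R/D)\max\{1,LR/d\}+9$, then errors with $|\tilde v_i|\le d$ cause a collision from an initial configuration with gaps $R$.

*Proof.* Put $1/\beta=10R\max\{1,LR/d\}$ and $m_0=\lceil2/(\beta D)\rceil$. For $0\le a\le\ln(2R/D)$, define

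$$
\Psi_a(x)=\int_0^x\max\{1,e^{a-\beta|y|}\}\,dy .
$$

Label the agents by consecutive integers that include all $j$ with $|j|\le m_0+3$. Place agent $j$ on a line at $x_j=\Psi_a^{-1}(jR)$.

At $a=0$ all gaps equal $R$. The gaps are always at least $D/2$. At the largest $a$ we have $\Psi_a(D)\ge2Re^{-1/10}>R$, so $x_1-x_0<D$.

The gaps outside the labels $[-m_0,m_0]$ always equal $R$, so $k_i=0$ for $|i|>m_0$. For $|i|\le m_0$, let $y_l^\pm=|x_{i\pm l}-x_i|$. On $[x_i-2R,x_i+2R]$ the derivative $\Psi_a'$ varies by a factor at most $e^{4\beta R}<3/2$. Hence, if $\min\{y_l^+,y_l^-\}<R$, both agents $i\pm l$ are present and

$$
|y_l^+-y_l^-|\le R(e^{4\beta R}-1)\le5\beta R^2 .
$$

For each such $l$, replace both distances by their minimum. The neighborhood of $i$ becomes symmetric, and the gaps remain at least $D/2$. Thus $|k_i|\le5L\beta R^2\le d/2$.

Now increase $a$ so slowly that $|\dot x_j|\le d/2$. The errors $\tilde v_j=\dot p_j-k_j(p)$ have norm at most $d$ and realize this motion. ∎

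For fixed $L$, safety therefore requires $R=\Omega(\sqrt N)$. A half-spring controller of fixed stiffness has $L=O(R/D)$, so it too needs a polynomial range.

### B. A Limitation of Every Local Design

**Theorem 1.** Under Assumptions 1 and 2, suppose that a local controller with range $R\ge D$ is safe on $[0,N\tau]$ with probability $1/2$. Then

$$
\ln N\le C\max\Big\{1,\frac{R}{\tau d}\Big\}\ln\frac{2R}{D}. \tag{2}
$$

In particular, for fixed $D,\tau,d$ and all large $N$, we have $R\ge\tau d\ln N/(C\ln\ln N)$.

The theorem assumes neither transparency nor continuity, and different agents may use different rules. It is proved in Section V-A.

## IV. New Designs with a Multiscale Dither

### A. Units and the Dither

Fix an integer $J\ge\max\{J_0,\log_2N\}$, where $J_0$ is sufficiently large and depends only on $n$ and $c_0$. Put

$$
K=J^{2n+8},\qquad \epsilon=J^{-n-3}.
$$

Each design specifies a small number $\kappa$. We take $\tau/\kappa$ as the unit of time and $(D+\tau E)/\kappa^2$ as the unit of length. In these units,

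$$
\tau=\kappa,\qquad E\le\kappa,\qquad D\le\kappa^2, \tag{3}
$$

and we choose $R=15$. *Round $k$* is the time interval $[k,k+1]$.

Agent $i$ has registers $\zeta_{i,0},\dots,\zeta_{i,J-1}$ with values in the unit ball. Register $l$ is overwritten in round $k$ exactly when $2^l$ divides $k$. With $\zeta^k_{i,l}$ denoting the values after these writes, the dither is

$$
\xi_i^k=\frac1J\sum_{l=0}^{J-1}\zeta_{i,l}^k . \tag{4}
$$

A *random write* is an independent sample from the density proportional to $(1-|x|)_+$.

The idea is that, over any $s\le2^J$ rounds, some register spreads an agent over a distance of order $s/J$. An error made $s$ rounds ago then affects the present density with a weight proportional to $1/s$. The sum of these weights is only logarithmic.

To make this precise, let $f(x)=\operatorname{sat}(2-|x|)$. For $k\le m$, define the *forecast*

$$
\phi_i^{k,m}(x)=\mathbb E\,f(x+\xi_i^k+\dots+\xi_i^{m-1}).
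$$

In this expectation, writes before round $k$ keep their actual values, and all other writes are replaced by auxiliary random writes. In particular, $\phi_i^{m,m}=f$. The *innovation* caused by the actual writes of round $k$ is

$$
I_i^{k,m}(x)=\phi_i^{k+1,m}(x+\xi_i^k)-\phi_i^{k,m}(x).
$$

For $1\le s\le2^J$, put

$$
\lambda_s=C_1\Big(\frac Js\Big)^{n+1},\qquad 
\sigma_{k,s}=\frac1J\sum_{l<J:\ 2^l\mid k}\min\{2^l,s\},
$$

where $C_1$ is the constant in Lemma 2 below.

A *grouping* at time $k$ partitions the agents into groups. Each group lies within distance $1$ of a member called its leader, and different leaders are more than $1$ apart. A group $G$ is *balanced* if

$$
\sum_{i\in G}I_i^{k,k+s}(p_i(k)-y)\le J\sqrt K\,\lambda_s\sigma_{k,s}
\quad\text{for all }y\in\mathbb R^n,\ 1\le s\le2^J. \tag{5}
$$

This condition involves only the registers and the relative positions within $G$.

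A round is *balanced* if it has a grouping into balanced groups. It is *accurate* if, for every agent, the error

$$
e_i^k=p_i(k+1)-p_i(k)-\xi_i^k
$$

satisfies one of the following:

- $|e_i^k|\le\epsilon$;
- $|e_i^k|\le10$, and no other agent is within distance $1$ of agent $i$ at time $k$.

The second alternative allows isolated agents to ignore their dither.

### B. A Deterministic Controller

Set

$$
q=\frac{\epsilon}{JK},\qquad r=q^2,\qquad \kappa=\frac rJ=J^{-6n-25}.
$$

In the first half of round $k$, the agents carry out the following steps. All distances refer to time $k$.

1. They properly color the graph that joins agents at distance at most $7$, and send their registers to their neighbors in this graph.
2. They process the colors in order. An unassigned agent whose color comes up becomes a leader. Its group consists of all unassigned agents within distance $1$ of it. It chooses the writes of the group so that (5) holds.
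3. The leader chooses a displacement $u_i$ for each member in turn. If no other agent is within distance $4$ of $i$, then $u_i=0$. Otherwise it chooses $u_i$ with $|u_i-\xi_i^k|<\epsilon/4$ such that, for every $j$ within distance $4$ whose displacement is already chosen,

$$
\min_{0\le t\le1}|p_{ij}(k)+t(u_i-u_j)|>3r,\qquad |p_{ij}(k)+u_i-u_j|>2q. \tag{6}
$$

Each leader sends its decisions to all agents within distance $7$. Section V-E shows that these steps can always be completed.

Let $\omega$ be $1$-periodic and zero on the first half of each round. On the second half it is a trapezoid with integral $1$, whose two ramps last $\kappa$ each. The controller is

$$
v_i^*(t)=v_i^c(t)+\omega(t)u_i . \tag{7}
$$

**Theorem 2.** Under Assumptions 1 and 2, let $J=\max\{J_0,\lceil\log_2N\rceil\}$. Then (7) is a deterministic, transparent local controller that is safe on $[0,\infty)$. Its velocity references are Lipschitz in time, and its range in the original units is

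$$
R=15(D+\tau E)\,J^{12n+50}.
$$

Theorems 1 and 2 together determine the type of growth of the optimal range.

**Corollary 1.** For fixed $n\ge2$, $D$, and constants in Assumptions 1 and 2, we have $R^*(N)=(\log N)^{\Theta(1)}$ as $N\to\infty$.

### C. A Communication-Free Controller

For this design, set

$$
Q=JK,\quad \mu=\frac1{JQ},\quad \theta=\frac\epsilon J,\quad q=\theta\mu^2,\quad r=\frac{q\theta^2}{Q^2},\quad \eta=\frac{r}{JQ^2},
$$

and $\kappa=\eta/J=J^{-15n-70}$. All writes are random. Each round is divided into *slots* of length $\mu$.

At the start of a slot in round $k$, agent $i$ draws $\nu_i$ uniformly from the ball of radius $\epsilon/4$. A signal $\chi_i$, with $\chi_i(0)=0$, moves linearly to $\xi_i^k+\nu_i$ within time $\eta$. It stays there until the slot ends.

The agents also use half-springs with a $\mu$-periodic length $\rho(t)$. In each slot, $\rho$ first stays at $r$. It then rises to $q$ with slope $1/(2Q)$, and finally falls with slope $-100$, reaching $r$ at the end of the slot. The rise and fall together take at most $3Qq\le\theta\mu$. Define

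$$
h_{ij}=(\rho(t)-|p_{ij}|)_+,\qquad F_i=\sum_{j\ne i}h_{ij}\hat p_{ij},\qquad \Delta_i=\min_{j\ne i}|p_{ij}| .
$$

The controller is

$$
v_i^*=v_i^c+\operatorname{sat}(15-\Delta_i)\,\chi_i(t)+\frac{4F_i}{\max\{|F_i|,\eta\}}. \tag{8}
$$

**Theorem 3.** Under Assumptions 1 and 2, let $0<T<\infty$, $0<\delta<1$, and

$$
J=\max\Big\{J_0,\Big\lceil\log_2\frac{N(1+T/\tau)}{\delta}\Big\rceil\Big\},
$$

with $T$ and $\tau$ in the same units. Then (8) is a transparent local controller that is safe on $[0,T]$ with probability $1-\delta$. Its range in the original units is

$$
R=15(D+\tau E)\,J^{30n+140}.
$$

It uses a common clock, but no messages, indices or common orientation.

**Remark 2.** Like the controller of [4], the law (8) uses only the command and the current relative positions as feedback. The signals $\chi_i$ and $\rho$ are generated in open loop.

## V. Properties of the Designs and Proofs of the Main Results

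### A. Proof of Theorem 1

In this subsection only, choose units with $R=\tau=1$, and put $\gamma=\min\{1,d\}$. Take zero commands and the actuation

$$
v_i(t)=v_i^*(t-1)+w_i(t),\qquad |w_i|\le\gamma,
$$

with $v_i^*=0$ at negative times. We call $w_i$ the wind.

This actuation satisfies (1). Indeed, if $t-s\ge1$, then $|v_i^*(t-1)-v_i^*(t)|\le\operatorname{Lip}_{[s,t]}(v_i^*)$. Otherwise the same difference is at most $2\|v_i^*\|_{[0,s]}+\operatorname{Lip}_{[s,t]}(v_i^*)$, and $c_0/e>2$.

Write $x_i$ for the first coordinate of $p_i$, and $\mathbf e$ for the first coordinate vector.

**Lemma 1 (A common drift is not noticed).** Consider two executions with the same random numbers that coincide on $[0,t_0]$. After $t_0$, the first has no wind. In the second, marked by primes, all agents with $x_j(t_0)<y$ receive a common wind $a(t)\mathbf e$, where $|a|\le\gamma$. Let $s\ge1$ and $A=\int_{t_0}^{t_0+s}a$. Then, at time $t_0+s$, every agent satisfies

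$$
x_j'=x_j+A\qquad\text{or}\qquad x_j'-A\ge y-13s .
$$

*Proof.* Subtract $\mathbf e\int_{t_0}^ta$ from all positions of the second execution for $t\ge t_0$. This changes no measurement. All speeds in both executions are then at most $3$.

We construct increasing sets $B_l$ of agents with two properties.

- Agents outside $B_l$ have the same positions and knowledge in both executions up to time $t_0+l$.
- Agents in $B_l$ have first coordinate at least $y-10l$ at time $t_0+l$ in both executions.

Start with $B_0=\{j:x_j(t_0)\ge y\}$. Let $j\notin B_l$. Because of the actuation delay, its positions agree up to time $t_0+l+1$.

Add $j$ to $B_{l+1}$ if, in either execution, it is within distance $1$ of a member of $B_l$ at some time in $[t_0+l-1,t_0+l+1]$. In that case its first coordinate at time $t_0+l+1$ is at least $y-10l-3-1-6$. The members of $B_l$ also satisfy this bound.

If $j$ is not added, all its new measurements concern agents outside $B_l$. All its new messages were sent by such agents by time $t_0+l$. Its knowledge therefore agrees up to time $t_0+l+1$.

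Finally take $l=\lfloor s\rfloor$. At time $t_0+s$, agents outside $B_l$ have equal positions. Agents in $B_l$ have first coordinate at least $y-10l-3\ge y-13s$. ∎

Let $M=\lfloor N^{1/(n+2)}\rfloor$ and $T=M$. First consider $M^n$ agents that start on the grid $\{1,\dots,M\}^n$. They remain in $[-2M,3M]^n$ up to time $T$.

We construct a sequence of causal wind rules and slabs $\{|x-y_0|\le H\}$, where $x$ is the first coordinate. Each rule has no wind on $[T-H/28,T]$. Let $Z$ be the expected number of agents in the slab at time $T$. Start with no wind, $y_0=0$, $H=28M$ and $Z=M^n$.

Suppose that $H\ge28$, and put $s=H/28$. One half of the slab, say $\{|x-y|\le H/2\}$, has expected count at least $Z/2$. Add wind during $[T-s,T-s/2]$. It equals $\gamma\mathbf e$ for the agents with $x_j(T-s)<y$, and $-\gamma\mathbf e$ for the others. Put

$$
A=\frac{\gamma s}2,\qquad H'=\frac H2-A=\frac H2\Big(1-\frac\gamma{28}\Big)\ge13s .
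$$

By Lemma 1, $x_j'(T)<y-H'$ implies $x_j(T)<y-H/2$. The mirrored statement holds on the right. So every agent that was in the chosen half now ends in $\{|x-y|\le H'\}$, and

$$
\frac{Z'}{H'}\ge e^{\gamma/28}\frac ZH .
$$

Moreover $H/e\le H'\le H/2$, so the new wind vanishes on $[T-H'/28,T]$. The construction can thus be repeated.

It stops after at least $\ln M$ steps, with $28/e\le H<28$. At that point

$$
Z\ge e^{-1}M^{n-1+\gamma/28}.
$$

Without a collision, a volume comparison shows that the final slab contains at most $C_2M^{n-1}D^{-n}$ agents, where $C_2$ depends only on $n$. Hence, if

$$
M^{\gamma/28}\ge e(C_2D^{-n}+1), \tag{9}
$$

a collision occurs with probability at least $1/M$.

Now place $M^2$ such grids, and any remaining agents, too far apart to interact before time $T$. Apply the construction separately to each grid. The grids evolve independently. Under (9), the probability of no collision is therefore at most $(1-1/M)^{M^2}\le e^{-1}<1/2$.

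Safety thus forces (9) to fail, which gives $\gamma\ln M\le C\ln(2/D)$. Since $N\le(2M)^{n+2}$, this is (2). For the last assertion, note that $R\le\tau d\ln N$ implies $\ln(2R/D)\le2\ln\ln N$ for large $N$. ∎

### B. Forecasts and Balanced Writes

From now on we use the units (3).

**Lemma 2.** There is a constant $C_1$ such that the following hold for $1\le s=m-k\le2^J$.

1. The functions $\phi_i^{k,m}$ and $\phi_i^{k+1,m}$ are bounded by $C(J/s)^n$ and are $\lambda_s$-Lipschitz. They vanish outside the balls of radii $s+2$ and $s+1$, respectively.
2. For fixed $x$ and fixed earlier writes, $I_i^{k,m}(x)$ takes its values in an interval of length $2\lambda_s\sigma_{k,s}$. Its mean is zero if the writes of round $k$ are random.

*Proof.* The support statements follow from $|\xi_i^k|\le1$.

Write $\xi_i^k+\dots+\xi_i^{m-1}=a+Y$, where $Y$ collects the contributions of the writes made after round $k$. With these later writes random, put $g(x)=\mathbb Ef(x+Y)$. Then

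$$
\phi_i^{k+1,m}(x+\xi_i^k)=g(x+a),
$$

and $\phi_i^{k,m}(x)$ is the average of this expression over random writes in round $k$. For Property 1 it is therefore enough to bound $g$.

If $s=1$, then $g=f$. If $s\ge2$, choose $l$ with $s/4<2^l\le s/2$, so that $l<J$. The first write to register $l$ after round $k$ is used for $2^l$ full rounds before time $m$. Hence $Y$ has an independent summand $(2^l/J)\zeta$. Its density is bounded by $C(J/s)^n$ and has Lipschitz constant at most $C(J/s)^{n+1}$. Convolution with the integrable function $f$, and with the law of the other summands, preserves these bounds up to a constant.

Changing the value written to register $l$ in round $k$ changes $a$ by at most $2\min\{2^l,s\}/J$. This proves Property 2. ∎

**Lemma 3.** Fix a group of at most $K$ agents, their positions at time $k$, and their earlier writes. Random writes make the group balanced with probability at least $1-e^{-J^2/9}$. Balanced writes can also be chosen by a deterministic rule.

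*Proof.* Fix $s$ and $y$. By Lemma 2, the terms in (5) are independent, have mean zero, and lie in intervals of length $b=2\lambda_s\sigma_{k,s}$. Hoeffding's inequality [16] bounds the probability that their sum is at least $t$ by $\exp(-2t^2/(Kb^2))$. Thus the sum reaches half the right side of (5) with probability at most $e^{-J^2/8}$.

The sum vanishes unless $y$ is within $s+3$ of the leader, and it is $2K\lambda_s$-Lipschitz in $y$. Take a $(1/K)$-net of this ball, fixed relative to the leader, with at most $(CsK)^n$ points. Passing to the nearest net point changes the sum by at most $2\lambda_s$. This is at most half the right side of (5), because $J\sigma_{k,s}\ge1$.

So (5) follows from at most $2^J(C2^JK)^n\le e^{CJ}$ strict inequalities, each failing with probability at most $e^{-J^2/8}$. This proves the first claim.

These inequalities define a nonempty open set of writes. For the second claim, take the first element of a fixed dense sequence that lies in this set. ∎

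### C. The Dither Bounds the Density

The next proposition is the core of both designs. It holds along each trajectory, however the errors were produced.

**Proposition 2.** Suppose that the initial distances are at least $1$ and that rounds $0,\dots,m-1$ are balanced and accurate. Then every unit ball contains at most $K$ agents at each of the times $0,\dots,m$.

*Proof.* We use induction on $m$. The case $m=0$ follows from a volume comparison. Assume the bound at the times before $m$.

Fix $y$, put $k_0=\max\{0,m-2^J\}$, and drop the superscript $m$. The number of agents within distance $1$ of $y$ at time $m$ is at most $\sum_if(p_i(m)-y)$. Telescoping writes this sum as $S_0+S_1+S_2$, where

$$
\begin{aligned}
S_0&=\sum_i\phi_i^{k_0}(p_i(k_0)-y),\\
S_1&=\sum_{k=k_0}^{m-1}\sum_iI_i^k(p_i(k)-y),\\
S_2&=\sum_{k=k_0}^{m-1}\sum_i\Big[\phi_i^{k+1}(p_i(k)+\xi_i^k+e_i^k-y)-\phi_i^{k+1}(p_i(k)+\xi_i^k-y)\Big].
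\end{aligned}
$$

We estimate the three terms in turn, writing $s=m-k$.

**Initial term.** If $k_0=0$, at most $Cm^n$ agents contribute, each by at most $C(J/m)^n$. If $k_0>0$, then $S_0\le CN(J/2^J)^n$. In both cases $S_0\le CJ^n$.

**Innovations.** In round $k$, only groups whose leaders are within $s+3$ of $y$ contribute. There are at most $Cs^n$ such groups. By (5),

$$
S_1\le CJ^{n+2}\sqrt K\sum_{s=1}^{m-k_0}\frac{\sigma_{m-s,s}}{s}.
$$

For a fixed register $l$, the values of $s$ with $2^l\mid m-s$ form a progression with step $2^l$. Along it, the numbers $\min\{2^l,s\}/s$ are bounded by $1,1,\frac12,\frac13,\dots$, so their sum is at most $J+2$. Averaging over $l$ gives

$$
S_1\le CJ^{n+3}\sqrt K=CJ^{2n+7}.
$$

**Errors.** In round $k$, only agents within $s+12$ of $y$ at time $k$ contribute, each by at most $\lambda_s|e_i^k|$. By the induction hypothesis there are at most $CKs^n$ of them. Those with $|e_i^k|>\epsilon$ are more than $1$ apart, so they number at most $Cs^n$. Therefore

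$$
S_2\le C(\epsilon K+1)\sum_{s=1}^{2^J}s^n\lambda_s\le C(\epsilon K+1)J^{n+2}\le CJ^{2n+7}.
$$

The total is at most $CK/J$, which is at most $K$ for $J\ge J_0$. ∎

### D. Actuation Response and Conflicting Velocities

Both controllers satisfy $|v_i^*|\le6\le R/\tau$.

**Lemma 4.** If $|v_i^*|\le6$ at all times, then $|v_i|\le C$. If in addition $v_i^*=v_i^c+u$ on $[t_1,t_2]$, with $u$ constant and $t_2-t_1\le1$, then

$$
\int_{t_1}^{t_2}|v_i-u|\,dt\le C\kappa .
$$

*Proof.* For the first claim, use (1) with $s=t$. For the second, use (1) with $s=t_1$ to get $|v_i(t)-u|\le6c_0e^{-(t-t_1)/\kappa}+E$, and integrate. ∎

**Lemma 5.** Let $|p|>b>0$. Consider the vectors $z$ with $|z|\le3$ for which the ray $\{p+tz:t\ge0\}$ comes within distance $b$ of the origin. They lie in a slab of width $6b/|p|$.

*Proof.* Such a $z$ is nonzero. The line through $p$ with direction $z$ has distance $|p||z_\perp|/|z|$ from the origin, where $z_\perp$ is the component of $z$ orthogonal to $p$. Hence $|z_\perp|\le3b/|p|$. Since $n\ge2$, we may project onto a unit vector orthogonal to $p$. ∎

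We also use that a slab of width $b$ covers at most a fraction $Cb/\epsilon$ of a ball of radius $\epsilon/4$.

### E. Proof of Theorem 2

We show by induction that every round is balanced and accurate, and ends with all distances at least $q$. Suppose that this holds before round $k$. By Proposition 2, every unit ball contains at most $K$ agents at time $k$.

**Motion during the round.** Apply Lemma 4 on the two intervals where $\omega$ is constant, and use the speed bound on the two ramps. This gives

$$
\Big|p_i(t)-p_i(k)-u_i\int_k^t\omega\Big|\le C\kappa\le r,\qquad k\le t\le k+1. \tag{10}
$$

In particular, each agent moves by at most $3/2$, and agents that start within distance $7$ remain in range.

**Step 1.** Linial's theorem [17] states that a graph of maximum degree at most $\Delta$, with distinct identifiers in $\{1,\dots,N\}$, can be properly colored with $O(\Delta^2)$ colors in $O(\log^*N)$ synchronous communication steps. Here $\Delta\le CK$. Coloring and processing the colors therefore take time at most $CK^2\kappa<1/2$.

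**Step 2.** Leaders that act simultaneously are more than $7$ apart, so their groups are more than $5$ apart. A new leader is more than $1$ from every earlier leader, since otherwise it would have been assigned. The result is a grouping, and Lemma 3 provides balanced writes.

**Step 3.** An agent within distance $4$ of a group member has its leader within distance $6$ of the group's leader. So each leader knows all earlier decisions needed in (6).

At most $CK$ agents $j$ constrain a given $u_i$. By Lemma 5, the first condition in (6) excludes a subset of a slab of width $18r/q=18q$. The second excludes a subset of a slab of width $4q$. In total, at most a fraction $CKq/\epsilon=C/J<1$ of the allowed ball is excluded. The remaining set is open and nonempty, so $u_i$ can be chosen from a fixed dense sequence.

**Safety.** Consider a pair within distance $4$ at time $k$. By (6) and (10), it stays at distance at least $r\ge D$ and ends at distance at least $2q-2r\ge q$. Every other pair stays at distance at least $1$.

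An agent with a neighbor within distance $4$ has $|e_i^k|\le\epsilon/4+r\le\epsilon$. Any other agent has $|e_i^k|\le1+r$. The round is thus accurate, and the induction is complete.

**Transparency and range.** Suppose that agent $i$ has no neighbor at distance less than $15$ at some time in round $k$. Then it had none within distance $4$ at time $k$, so $u_i=0$. The references (7) are Lipschitz in time by construction. In the original units, $R=15(D+\tau E)\kappa^{-2}$, as claimed. ∎

### F. Proof of Theorem 3

We first show that the springs maintain separation as long as the density is bounded.

**Proposition 3.** Under (8), suppose that every unit ball contains at most $Q$ agents throughout $[0,t_1]$. Then $h_{ij}<r/2$ for all pairs, and $|v_i|\le6$, on $[0,t_1]$.

*Proof.* We proceed in two steps.

**Tracking error.** Consider an interval starting at $0$ on which all $h_{ij}\le r/2$. All distances are then at least $\rho/2$, so each $F_i$ has at most $5^n$ nonzero terms. Since $h_{ij}\le|p_{ij}|$, each term changes at a rate at most $|\dot\rho|+2|\dot p_{ij}|\le C$, by Lemma 4.

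Also $|\dot\chi_i|\le3/\eta$, so $v_i^*$ has Lipschitz constant at most $\bar v^{cd}+C/\eta$. Because $v_i^*(0)=v_i^c(0)$, (1) with $s=0$ gives

$$
|\tilde v_i|\le C\kappa+C\kappa/\eta\le1/2 .
$$

On this interval we therefore have

$$
\Big|v_i-\frac{4F_i}{\max\{|F_i|,\eta\}}\Big|\le2,\qquad |v_i|\le6. \tag{11}
$$

**Compression.** Suppose that some $h_{ij}$ first reaches $r/2$ at a time $t^*\le t_1$. The initial distances are at least $15$, so $t^*>1$.

Let $G$ be the component of $i$ in the graph joining agents at distance at most $13q$ at time $t^*$. Then $|G|\le Q$. Otherwise, a connected set of $Q+1$ agents would lie within $13qQ\le1$ of $p_i$. By (11), no spring joins $G$ to its complement during $[t^*-q,t^*]$.

On this interval, define

$$
W=\Big(\sum h_{ab}^2\Big)^{1/2},\qquad S=\sum h_{ab}\ge W,
$$

with sums over unordered pairs in $G$.

At a given instant, let $G'\subset G$ be a component of the graph of compressed springs, and pick $a_0\in G'$. The virial identity gives

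$$
\sum_{a\in G'}F_a\cdot(p_a-p_{a_0})=\sum_{\{a,b\}\subset G'}h_{ab}|p_{ab}|\ge\frac\rho2\sum_{\{a,b\}\subset G'}h_{ab}.
$$

Since $|p_a-p_{a_0}|\le Q\rho$, summing over the components yields $\sum_{a\in G}|F_a|\ge S/(2Q)$.

By (11), $F_a\cdot v_a\ge2|F_a|-4\eta$. Using $\dot\rho\le1/(2Q)$, we obtain, almost everywhere,

$$
W\dot W=\dot\rho S-\sum_{a\in G}F_a\cdot v_a\le-\frac{W}{2Q}+4\eta Q .
$$

Since $\eta=r/(JQ^2)$, it follows that $\dot W\le-1/(4Q)$ whenever $W\ge r/4$.

Now $W(t^*)\ge r/2$. Integrating backward gives $W(t^*-q)\ge q/(4Q)$. But

$$
W\le\frac{Qr}2=\frac{q\theta^2}{2Q}<\frac q{4Q},
$$

a contradiction. ∎

Suppose now that rounds $0,\dots,k-1$ are balanced and accurate, and condition on the history before the draws of round $k$. By Proposition 2 and the speed bound of Lemma 4, every unit ball contains at most $CK\le Q$ agents throughout $[0,k+1]$. Proposition 3 applies on this interval. All distances there are at least $r/2\ge D$.

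It remains to bound the probability that round $k$ is not balanced or not accurate.

**Balance.** Form a grouping greedily from the positions at time $k$. This grouping is used only in the analysis. By Lemma 3, the round fails to be balanced with probability at most $Ne^{-J^2/9}$.

**Accuracy.** We always have $|e_i^k|\le7$. So it suffices to consider an agent $i$ that has a neighbor within distance $1$ at time $k$. For this agent, $\Delta_i\le13$ throughout the round.

At the start $t_0$ of each slot, all distances are at least $q/4$. This is clear for $t_0=0$. For later slots, the distances exceeded $q/2$ at the preceding peak of $\rho$, and have since changed by at most $12q/100$.

Let $G$ be the component of $i$ in the graph joining agents at distance at most $13\mu$ at time $t_0$. Since $13\mu Q\le1$, we again have $|G|\le Q$. During the slot, no spring joins $G$ to its complement. Moreover, $\operatorname{sat}(15-\Delta_a)=1$ for every $a\in G$.

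Put $u_a=\xi_a^k+\nu_a$. Call the slot *bad* if, for some distinct $a,b\in G$, the ray $p_{ab}(t_0)+t(u_a-u_b)$, $t\ge0$, comes within $3r$ of the origin. The vectors $\nu_a$ are drawn afresh. By Lemma 5, the conditional probability that the slot is bad is at most

$$
\frac{CQ^2r}{q\epsilon}=\frac{C\theta}J\le\theta .
$$

Suppose that the slot is not bad, and consider its initial phase, in which $\rho=r$. Until a spring in $G$ is first compressed, Lemma 4 gives

$$
|p_a(t)-p_a(t_0)-(t-t_0)u_a|\le8\eta+C\kappa\le r/2,\qquad a\in G.
$$

The distances in $G$ then stay at least $2r$. By continuity, no spring in $G$ is compressed during the entire phase. The displacement of agent $i$ over the slot thus differs from $\mu\xi_i^k$ by at most

$$
\mu\epsilon/4+r+7\theta\mu\le\mu(\epsilon/4+8\theta).
$$

In a bad slot, the difference is at most $7\mu$.

The round has $1/\mu$ slots. The Azuma–Hoeffding inequality [16] states that $m$ martingale differences bounded by $1$ sum to more than $t$ with probability at most $e^{-t^2/(2m)}$. Hence more than $2\theta/\mu$ slots are bad with probability at most

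$$
e^{-\theta^2/(2\mu)}=e^{-J^2/2}.
$$

Outside this event, $|e_i^k|\le\epsilon/4+22\theta\le\epsilon$.

**Conclusion.** Each round is the first to fail with probability at most $2Ne^{-J^2/9}$. In the original units, the horizon is covered by at most $1+T/\tau$ rounds. The total failure probability is at most

$$
2N(1+T/\tau)e^{-J^2/9}\le\delta\,2^{J+1}e^{-J^2/9}\le\delta .
$$

Transparency is immediate from (8), and the range is $15(D+\tau E)\kappa^{-2}$. Finally, the law (8) is covariant under orthogonal changes of coordinates, and all draws are isotropic. Each agent may therefore use its own fixed frame. ∎

## VI. Conclusions

For agents with actuation lag, persistent errors and only local relative measurements, the range needed for collision avoidance must grow with the size of the team. It need only grow polylogarithmically, whereas symmetric static feedback of fixed gain requires polynomial growth. The improvement comes from controlling the density with a multiscale dither and resolving the remaining conflicts within small clusters.

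These are order-of-growth results. The exponents in Theorems 2 and 3 are large and have not been optimized, and the stated parameters are not intended for implementation. The exact exponent of $R^*(N)$ remains open, as does deterministic safety at polylogarithmic range without communication. Obstacles, measurement noise and convergence to goals have not been treated.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, 2017.

[3] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[4] S. Wu, T. Liu, M. Egerstedt, and Z.-P. Jiang, "Quadratic programming for continuous control of safety-critical multi-agent systems under uncertainty," arXiv:2211.16720, 2022.

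[5] S. Wu, T. Liu, Y. Hong, Z.-P. Jiang, and T. Chai, "Feasible-set reshaping for constraint qualification in optimization-based control," arXiv:2512.12600, 2025.

[6] J. Wang, T. Liu, and Z.-P. Jiang, "Input-to-state safety and small-gain theorems for large-scale nonlinear systems," arXiv:2611.13718, 2026.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[9] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, 2006.

[10] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[11] J. Beal, "Superdiffusive dispersion and mixing of swarms," *ACM Trans. Auton. Adapt. Syst.*, 2015.

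[12] C. Frederick, M. Egerstedt, and H. Zhou, "Collective motion planning for a group of robots using intermittent diffusion," arXiv:1904.02804, 2019.

[13] M. Gardner, "White and brown music, fractal curves and one-over-f fluctuations," *Scientific American*, April 1978.

[14] L. Silvestre, "Hölder estimates for advection fractional-diffusion equations," *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, vol. 11, 2012.

[15] Y. Rabani, A. Sinclair, and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," in *Proc. IEEE FOCS*, 1998.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.
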